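\documentclass[runningheads]{llncs}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\mov}{\mathrm{mov}}
\newcommand{\ngt}{\mathrm{neg}}
\newcommand{\on}{\mathrm{on}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\OPT}{\mathcal{OPT}}
\newcommand{\REL}{\mathcal{REL}}
\newcommand{\dsum}{d_{\mathrm{sum}}}

\begin{document}
\title{Randomized Online $k$-way Matching with Delays:\\ A Polylogarithmic Ratio for the Sum of Distances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In the Min-cost Perfect $k$-way Matching with Delays ($k$-MPMD), $m$ requests appear over time in a metric space and must be partitioned online into groups of size $k$. We pay for the distance within each group and for the waiting time of each request. When the distance of a group is the sum of its pairwise distances, the best known competitive ratio is $O(k\log m)$. We give a randomized algorithm whose ratio against an oblivious adversary is $(\log m)^{O(1)}$, with constants independent of $k$. It knows neither the metric space nor $m$ in advance. In contrast, every deterministic algorithm has ratio $\Omega(\sqrt k)$.

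We also treat the case where a group pays for the $\ell$ largest distances to its center, which ranges from the diameter ($\ell=1$) to the sum ($\ell=k$). Given an upper bound $M$ on $m$ and an estimate of the optimum within a factor $M$, we obtain the ratio $\sqrt{k/\ell}\,(\log M)^{O(1)}$, and we show that $\Omega(\sqrt{k/\ell})$ is necessary. Our algorithms come from the minimax theorem and are not claimed to run in polynomial time.
\end{abstract}

\section{Introduction}

A game server that fills lobbies of $k$ players has two conflicting aims. The players in a lobby should be similar, and nobody should wait long. Emek et al.~\cite{EKW} modeled the case $k=2$ as an online problem in which the players are requests in a metric space, and the cost is distance plus waiting time. Following a question of Azar et al.~\cite{ACK}, Melnyk et al.~\cite{MWW} studied general $k$ under the name $k$-MPMD. Since lobbies can hold a hundred players, it matters how the competitive ratio depends on $k$.

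All previous bounds are at least linear in $k$. For a class of group distances called $H$-metrics, Melnyk et al.\ obtained the randomized ratio $O(k^5\log n)$ on a known space of $n$ points. Kakimura and Nakayoshi~\cite{KN}, whose paper is our starting point, obtained the deterministic ratio $O(mk^2)$ for $m$ requests in an unknown space, and $O(m+k^2)$ for the diameter. Both papers compare the distance of a group with the sum $\dsum$ of its pairwise distances. Recently, Ahmadian et al.~\cite{ACKPZ} took $\dsum$ itself as the objective and obtained the deterministic ratio $O(k\log m)$. They derived $O(k^2\log m)$ for the diameter from it.

Our main result is that, for $\dsum$, randomization removes the polynomial dependence on $k$. We give a randomized algorithm with ratio $(\log m)^{O(1)}$ for all $k$, which needs no advance information (Theorem~\ref{thm:sum}). On the other hand, every deterministic algorithm has ratio $\Omega(\sqrt k)$ already for $m\le k^{3/2}$ (Theorem~\ref{thm:det}). Thus the deterministic and randomized ratios are exponentially far apart on instances of this size. The dependence on $m$ cannot be removed, since $\Omega(\log m/\log\log m)$ is a lower bound for $k=2$~\cite{Ash}. Our exponent is a large absolute constant, so the bound improves on $O(k\log m)$ when $k$ exceeds a fixed power of $\log m$.

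The method also shows how the dependence on $k$ returns as the objective approaches the diameter. Suppose that a group pays for the $\ell$ largest distances to its center. Given a bound $M\ge m$ and an estimate of the optimum within a factor $M$, we achieve the ratio $\sqrt{k/\ell}\,(\log M)^{O(1)}$ (Theorem~\ref{thm:top}). This is optimal for every $\ell$ up to the polylogarithmic factor (Theorem~\ref{thm:rand}).

The difficulty is an asymmetry that is absent for $k=2$. A location with one request too many has one request waiting, while a location with one too few has $k-1$ waiting. The algorithm must therefore move a few spare requests to where they are needed, much like servers. Moreover, any small shortage costs about $k$ per unit time, whatever its size. Hence averaging good solutions may give a bad one: it turns a rare large shortage into a certain small one.

We isolate this difficulty as a problem of balancing flows on a tree (Theorem~\ref{thm:core}). By the minimax theorem, we may assume that the input distribution is known. On each edge, we follow an average of conditional quantiles of the optimal flow. This ignores rare events, and so leaves some nodes short. We cover these shortages by sampling the rare events, together with a way of realizing each in its subtree. The losses at different levels of the tree then add up instead of multiplying.

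\subsubsection{Related Work}

For $k=2$, the deterministic ratio in an unknown space was improved from the $O(m)$ of the primal-dual method~\cite{BKLS} to $O(\log^5m)$~\cite{DW} and then to $O(\log m)$~\cite{ACKPZ,Kuo}. Group distances given by norms, including the top-$\ell$ norm, have been studied in offline clustering~\cite{HKS}.

Our flow problem is close to the allocation problem used for $k$-server on trees~\cite{CMP,BBMN}, where nonconvex costs are a known obstacle to rounding. Polylogarithmic ratios are known for $k$-server~\cite{BBMN,BCLLM,OAI} and $k$-taxi~\cite{GKP}; we do not use these results. We do borrow several tools. The token relaxation extends the view of matching with delays as a task system~\cite{DU}. The random partitions are Bartal's~\cite{Bar}, used online as in~\cite{BFU}. Combining the minimax theorem with posterior distributions is familiar from online learning~\cite{BDKP}. We also use the superadditivity of lower tail means~\cite{AT} and rounding by exponential clocks~\cite{BNS}.

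\subsubsection{Paper Organization}

Section~\ref{sec:pre} defines the problem and the distances. Section~\ref{sec:alg} presents the algorithm and its analysis. Section~\ref{sec:low} proves the lower bounds.

\section{Preliminaries}\label{sec:pre}

\subsection{Minimum-cost Perfect $k$-way Matching with Delays}

Let $k\ge2$, and let $m$ be a positive multiple of $k$. An instance consists of $m$ requests, each with an arrival time and a location in a metric space $(\chi,d)$. When a request arrives, the algorithm learns its distances to the earlier ones. At any time, the algorithm may irrevocably \emph{match} $k$ unmatched requests that have arrived. It pays the distance of this group plus the waiting times of its members. All requests must be matched.

Let $\OPT$ be the offline optimal cost. An algorithm has \emph{competitive ratio} $R$ if its expected cost is at most $R\cdot\OPT$ on every instance. The instance is fixed independently of the random choices of the algorithm.

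\subsection{Sum and Top-$\ell$ Distances}

For $F=(p_1,\dots,p_k)$, let $\dsum(F)=\sum_{i<j}d(p_i,p_j)$ and $d_{\max}(F)=\max_{i,j}d(p_i,p_j)$. Fix $\ell\in\{1,\dots,k\}$, and put $\kappa=k/\ell$ and $\lambda=\lceil\sqrt\kappa\rceil$. The \emph{top-$\ell$ distance} is
\[
d_\ell(F)=\kappa\cdot\min_{c\in F}\bigl(\text{sum of the $\ell$ largest of }d(c,p_1),\dots,d(c,p_k)\bigr).
\]
A minimizer $c$ is a \emph{center} of $F$. The factor $\kappa$ is only a normalization, since the metric can be rescaled.

\begin{lemma}\label{lem:dist}
Let $c$ be a center of $F$, and let $R$ be the $\ell$-th largest of the $d(c,p_i)$.
\begin{enumerate}
\item[(a)] Both $kR$ and $\sum_i d(c,p_i)$ are at most $d_\ell(F)$.
\item[(b)] If $o\in\chi$ and $d(o,p_i)\le R'+x_i$ for all $i$, where $x_i\ge0$, then $d_\ell(F)\le2(kR'+\kappa\sum_ix_i)$.
\item[(c)] We have $\frac k2d_k\le\dsum\le kd_k$ and $\frac k2d_{\max}\le d_1\le kd_{\max}$.
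\end{enumerate}
\end{lemma}
\begin{proof}
The mean of the $\ell$ largest distances is at least $R$ and at least the mean of all of them, which gives (a). For (b), the point $c'\in F$ nearest to $o$ satisfies $d(c',p_i)\le2d(o,p_i)$. Part (c) follows from $2\dsum(F)=\sum_j\sum_id(p_j,p_i)$ and the triangle inequality.\qed
\end{proof}

By (c), results for $d_k$ and $d_1$ on all metric spaces carry over to $\dsum$ and $d_{\max}$, respectively, with a loss of a factor $2$.

\subsection{Random Partitions}

\begin{lemma}[cf.~\cite{Bar,BFU}]\label{lem:part}
Let $M\ge2$ and $R>0$. A sequence of at most $M$ points can be randomly partitioned online into clusters of diameter at most $2R$, so that each subset of diameter $\delta$ is split with probability at most $3\delta\ln M/R$.
\end{lemma}
\begin{proof}
Let $\beta=\ln M/R$. The $i$-th point draws a radius $R_i\in[0,R]$ with density proportional to $\exp(-\beta r)$. Each point joins the first ball that contains it. The density at $r$ is at most $\beta(\Prb(R_i\ge r)+\frac1{M-1})$. Hence the $i$-th ball meets a given subset $S$ without containing it with probability at most $\beta\delta(\Prb(\text{it meets }S)+\frac1{M-1})$. Multiply by the probability that no earlier ball meets $S$, and sum over $i$. The result is at most $\beta\delta(1+\frac M{M-1})\le3\beta\delta$.\qed
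\end{proof}

\section{$k$-MPMD with Sum and Top-$\ell$ Distances}\label{sec:alg}

\subsection{Token Relaxation}\label{sec:rel}

We compare our algorithm with a relaxation in which a match can be undone. Each request puts a \emph{token} on its location. A \emph{relaxed schedule} pays $1$ per token per unit time, and may perform the following operations on the locations seen so far:
\begin{itemize}
\item create $k$ tokens on one location, for free;
\item move a token from $p$ to $q$, at cost $\kappa d(p,q)$;
\item delete $k$ tokens with locations $F$, at cost $d_\ell(F)$.
\end{itemize}
We also let an input \emph{announce} a location without putting a request on it. Requests and announcements are both called \emph{items}.

Let $\REL(t)$ be the minimum cost of a relaxed schedule up to time $t$, where tokens may remain at the end. Clearly $\REL(t)\le\OPT$. We may assume that fewer than $k$ tokens wait on each location. We may also assume that operations occur only at arrival times. Indeed, between two arrivals, take a moment with the fewest tokens, advance the operations before it, and postpone those after it. Thus $\REL(t)$ can be computed online. It is continuous and nondecreasing in $t$.

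\subsection{Balancing Flows on a Binary Tree}\label{sec:core}

Consider a rooted tree in which each internal node has two children. Each non-root node $v$ has a weight $w_v>0$. Siblings have equal weights, and weights do not increase away from the root. The symbol $\sum_c$ denotes a sum over the children of $v$.

A \emph{flow} is a vector $x$ indexed by the nodes that is zero at the root. We regard $x_v$ as the net amount sent to $v$ by its parent. Given a supply vector $\rho$, the \emph{balance} of $v$ is
\[
b_v(x)=\rho_v+x_v-\sum_cx_c .
\]
Let $\ngt(x)$ be the number of nodes with negative balance. For a sequence $y(0),\dots,y(\tau)$, let $\TV(y)=\sum_t|y(t)-y(t-1)|$. For a sequence of flows, let $\mov(x)=\sum_vw_v\TV(x_v)$.

Let $\mathcal F_0\subseteq\dots\subseteq\mathcal F_\tau$ be a filtration on a finite probability space. The supply $\rho(t)$ is an $\mathcal F_t$-measurable integer vector. Let $u(t)$ be random integer flows with $u(0)=0$; they may depend on the future. Let $h\ge2$ be an integer such that the height is at most $h$, $\tau\le2^h$, and $|u_v(t)|\le2^{h-2}$. In this subsection, $\lesssim$ hides a factor $h^{O(1)}$.

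\begin{theorem}\label{thm:core}
There are integer flows $x(t)$ with $x(0)=0$, each determined by $\mathcal F_t$ and independent randomness, such that
\[
\E\,\mov(x)\lesssim\E\,\mov(u)+2^{-h}\max_vw_v
\]
and, for every $t$,
\[
\E\|x(t)\|_1\lesssim\E\|u(t)\|_1,\qquad\E\,\ngt(x(t))\lesssim\E\,\ngt(u(t)).
\]
\end{theorem}

The rest of this subsection proves the theorem. We write $\Prb_t$ and $\E_t$ for conditioning on $\mathcal F_t$, and often omit the argument $t$. Put
\[
L=8000h^4,\qquad\Gamma=L/20,\qquad a=13h .
\]

\subsubsection{The Reference Flow}

Let $Q_X(s)=\min\{z:\Prb_t(X\le z)\ge s\}$. For $1\le j\le L/2$, set $q_{v,j}(0)=0$, and let $q_{v,j}(t)$ be the point of the interval $[Q_{u_v}(j/L),Q_{u_v}((j+1)/L)]$ nearest to $q_{v,j}(t-1)$. These numbers are integers and are nondecreasing in $j$.

\begin{lemma}\label{lem:quant}
We have $|q_{v,j}(t)|\le L\,\E_t|u_v(t)|$ and $\E\,\TV(q_{v,j})\le2L\,\E\,\TV(u_v)$.
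\end{lemma}
\begin{proof}
Both $\Prb_t(u_v\le q_{v,j})$ and $\Prb_t(u_v\ge q_{v,j})$ are at least $1/L$, which gives the first bound. Let $s=(j+\frac12)/L$ and $\phi(q,u)=(1-s)(q-u)^++s(u-q)^+$. For an integer $z$,
\[
\E_t\phi(z+1,u_v)-\E_t\phi(z,u_v)=\Prb_t(u_v\le z)-s .
\]
Hence each unit step of $q_{v,j}$ toward its interval decreases $\E_t\phi(q_{v,j},u_v)$ by at least $1/(2L)$. A unit step of $u_v$ increases $\phi$ by at most $1$. Since $\phi$ is nonnegative and initially zero, the second bound follows.\qed
\end{proof}

Let $n_v=(2h-\mathrm{depth}(v))L/(4h)$, an integer in $[L/4,L/2]$. Define
\[
\bar r_v=\frac1{n_v}\sum_{j=0}^{n_v-1}q_{v,\max(j-1,a)},
\]
and let $r_v$ be $\bar r_v$ rounded down to a multiple of $1/L$. Then $r$ is a flow. We have $|r_v|\le\max_j|q_{v,j}|$, and in each step $r_v$ changes by at most the largest change of a $q_{v,j}$. Define
\[
g_v=r_v-u_v,\qquad s_v=(q_{v,a}-u_v)^+,\qquad D_v=Q_{s_v}(1-1/L),\qquad\mu_v=\E_t\min(s_v,D_v).
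\]
Since $r_v\ge q_{v,a}$, the definitions give
\begin{equation}\label{eq:s}
s_v\le g_v^+,\qquad\Prb_t(s_v>0)\le14h/L,\qquad\Prb_t(s_v\ge D_v)\ge1/L .
\end{equation}
By Lemma~\ref{lem:quant}, each $y\in\{r_v,g_v,s_v\}$ satisfies
\begin{equation}\label{eq:ref}
\E|y(t)|\lesssim\E|u_v(t)|,\qquad\E\,\TV(y)\lesssim\E\,\TV(u_v).
\end{equation}
The next lemma bounds the shortage of $r$ at a node by the rare shortfalls $s_c$ of its children.

\begin{lemma}\label{lem:need}
If $\Prb_t(b_v(u)<0)\le1/L$, then $b_v(r)\ge-5\sum_c\mu_c$.
\end{lemma}
\begin{proof}
For a leaf, $r_v\ge Q_{u_v}(a/L)\ge-\rho_v$. Suppose that $v$ is internal. Let $n$ be the common value of $n_c$ for its children, and let $\beta=n/L\ge1/4$. Consider the lower tail mean
\[
\mathcal A(X)=\int_0^1Q_X(\beta z)\,dz=\min\{\E_t[\omega X]:0\le\omega\le1/\beta,\ \E_t\omega=1\}.
\]
The second form shows that $\mathcal A$ is superadditive, and that $\mathcal A(-Y)\ge-4\E_tY$ for $Y\ge0$.

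Put $X_c=u_c+s_c=\max(u_c,q_{c,a})$. The $j$-th term in the definition of $\bar r_c$ is at most $Q_{X_c}(s)$ for all $s>j/L$. Hence $\bar r_c\le\mathcal A(X_c)$.

Let $W=\sum_c(X_c-\min(s_c,D_c))-\rho_v$. We have $u_v\ge W$ unless $b_v(u)<0$ or $s_c>D_c$ for a child $c$. These exceptions have total probability at most $3/L$, so $Q_{u_v}(s+3/L)\ge Q_W(s)$ for $0<s\le1/2$.

For $z\in(0,1]$, let $j(z)=\max(\lceil zn_v\rceil-2,a)$. Then $j(z)\ge zn+3$. For $z\ge20h/L$ this follows from $n_v-n=L/(4h)$, and for smaller $z$ we have $zn+3\le10h+3\le a$. Therefore
\[
\bar r_v=\int_0^1q_{v,j(z)}\,dz\ge\int_0^1Q_{u_v}(\beta z+3/L)\,dz\ge\mathcal A(W)\ge\sum_cr_c-\rho_v-4\sum_c\mu_c .
\]
If $\sum_c\mu_c=0$, the right side is a multiple of $1/L$, so the inequality also holds for $r_v$. Otherwise some $D_c\ge1$, and $\mu_c\ge1/L$ by~\eqref{eq:s}. This covers the rounding loss.\qed
\end{proof}

\subsubsection{Plans}

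Fix a non-root node $i$ and one of the $h$ numbers $A\in\{2^{-1},2^0,\dots,2^{h-2}\}$. An \emph{$(i,A)$-plan} collects the amount $A$ in the subtree of $i$ and sends it to the parent of $i$. Formally, it gives each node $v$ of the subtree an \emph{amount} $y_v$ and a \emph{withdrawal} $o_v$. These are nonnegative multiples of $1/L$ with
\[
y_i=A,\qquad y_v=o_v+\sum_cy_c .
\]
If $y_v>0$, the \emph{state} of the plan at $v$ is $e=(v,o_v,(y_c)_c)$. Its weight is $\gamma_e=y_vw_c$ for a child $c$ of $v$, and $\gamma_e=0$ if $v$ is a leaf.

We first build a slowly changing plan offline, using $u$.

\begin{lemma}\label{lem:plan}
There is a process that at each time is either off or equal to an $(i,A)$-plan, with the following properties. Here $I_\on$ indicates that it is on, and $I_e$ indicates that it uses the state $e$.
\begin{enumerate}
\item[(a)] It is on if $s_i\ge2A$, and off if $s_i<A$.
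\item[(b)] Its withdrawals satisfy $o_v\le3h\,(b_v(r)-b_v(u))^+$.
\item[(c)] $Aw_i\TV(I_\on)+\sum_e\gamma_e\TV(I_e)\lesssim w_i\TV(s_i)+\sum_vw_v\TV(g_v)$, where $v$ ranges over the subtree of $i$.
\end{enumerate}
\end{lemma}
\begin{proof}
We switch on or off only when (a) forces it. Then $A\,\TV(I_\on)\le\TV(s_i)$.

Call $o_v$ and the $y_c$ the \emph{entries} at $v$. The \emph{capacity} of $y_c$ is $g_c^+$, and that of $o_v$ is $(g_v-\sum_cg_c)^+=(b_v(r)-b_v(u))^+$. The capacities at $v$ sum to at least $g_v^+$. Let $\theta_v=1+2j$ if $v$ lies $j$ levels below $i$, so that $\theta_v+2\le3h$. We keep each entry at $v$ at most $\theta_v+2$ times its capacity. This gives (b). It also gives $y_v\le\theta_vg_v^+$ for all $v$, where the case $v=i$ follows from (a) and~\eqref{eq:s}.

In each step in which the process is on, we visit the nodes from the top down. We \emph{recompute} the entries at $v$ if the process has just been switched on, if $y_v$ has changed, or if an entry violates its bound. Write $y=y_v$ and $\theta=\theta_v$. First split $y$ into entries that are at most $\theta$ times their capacities. Then add all entries smaller than $y/(6\theta)$ to the largest one. The capacity of the largest entry is at least $y/(3\theta)$, and this entry grows by at most $y/(3\theta)$. So each positive entry is now at least $y/(6\theta)$ and at most $\theta+1$ times its capacity.

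To prove (c), consider a step without a switch, and a recomputed node $v$ with no recomputed ancestor. Its amount $y$ is unchanged, so one of its entries violated its bound. Thus a capacity at $v$ has dropped by at least $y/(6\theta(\theta+1)(\theta+2))$ since the previous recomputation at $v$. On each level below $v$, both the old and the new amounts sum to at most $y$. Hence all changes in the subtree of $v$ contribute at most $2hyw_v$ to the left side of (c), and in fact at most $2hyw_c$ if $v$ has a child $c$. We charge this to the variation of $g_v$ and the $g_c$ since that recomputation. Similarly, a switch contributes at most $(h+1)Aw_i$.\qed
\end{proof}

\subsubsection{Sampling the Plans Online}

We follow conditional probabilities lazily. Let $\varepsilon=1/h$. For an indicator process $I$ with $I(0)=0$, put $p(t)=\Prb_t(I(t)=1)$ and $\tilde p(0)=0$. Keep $\tilde p(t)=\tilde p(t-1)$ if
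\[
\tilde p(t-1)/(1+\varepsilon)\le p(t)\le(1+\varepsilon)\tilde p(t-1),
\]
and otherwise reset $\tilde p(t)=p(t)$.

\begin{lemma}\label{lem:lazy}
For $0<\delta\le1$, we have $\E\,\TV(\tilde p)\le16h(2+\ln(1/\delta))\,\E\,\TV(I)+\tau\delta$.
\end{lemma}
\begin{proof}
Let $\phi(z)=(z+\delta)\ln(z+\delta)$ and $\Delta(z,y)=\phi(z)-\phi(y)-\phi'(y)(z-y)\ge0$. On $[0,1]$ we have $|\phi'|\le K:=2+\ln(1/\delta)$. Consider the potential $\Delta(I,\tilde p)$, which is initially zero. A change of $I$ increases it by at most $2K$. A reset from $y$ to $z=\E_tI$ decreases its conditional expectation by exactly
\[
\Delta(z,y)\ge\frac{(z-y)^2}{2(\max(z,y)+\delta)}.
\]
At a reset, $|z-y|\ge\varepsilon\max(z,y)/2$. So the decrease is at least $\varepsilon|z-y|/8$ if $\max(z,y)\ge\delta$. The other resets contribute at most $\tau\delta$ to $\TV(\tilde p)$.\qed
\end{proof}

Apply this construction to $I_\on$ and to all $I_e$. Independently for each pair $(i,A)$, draw once a uniform $\xi\in[0,1)$ and, for each state $e$, an exponential variable $E_e$ of mean $1$. At time $t$, define the \emph{multiplicity}
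\[
\nu=\lfloor4L\tilde p_\on+\xi\rfloor .
\]
If $p_\on=0$, then $\nu=0$. Otherwise we build the \emph{sampled plan} from the top down. At a node $v$ with amount $y>0$, choose among the states at $v$ with amount $y$ the one that minimizes $E_e/\tilde p_e$. A state with $\tilde p_e>0$ exists, because the state chosen at the parent has positive probability. The sampled plan is independent of $\xi$.

By~\eqref{eq:s} and Lemma~\ref{lem:plan}(a), we have $p_\on\le14h/L$. It follows that
\begin{equation}\label{eq:nu}
\nu\le113h,\qquad\E_t\nu\le8Lp_\on,\qquad\nu\ge Lp_\on\ \text{ if }p_\on\ge1/L .
\end{equation}

\begin{lemma}\label{lem:sample}
If $p_\on>0$, the sampled plan uses a state $e$ with conditional probability at most $8p_e/p_\on$. Moreover, if $y$ is its vector of amounts, extended by zero outside the subtree, then
\[
\E\,\mov(\nu y)\lesssim\E\Bigl[Aw_i\TV(\tilde p_\on)+\sum_e\gamma_e\TV(\tilde p_e)\Bigr].
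\]
\end{lemma}
\begin{proof}
Let $S$ be the set of states at $v$ with a given positive amount. Under $\Prb_t$, the offline plan gives $v$ this amount with probability $p_S=\sum_{e\in S}p_e$. If the sampled plan gives $v$ this amount, it chooses $e\in S$ with probability $\tilde p_e/\sum_{f\in S}\tilde p_f\le(1+\varepsilon)^2p_e/p_S$. By induction from the top, a state $e$ that lies $j$ levels below $i$ is used with probability at most $(1+\varepsilon)^{2j+2}p_e/p_\on\le8p_e/p_\on$.

For the second claim, condition on $\mathcal F_t$ and compare times $t-1$ and $t$. The expected change of $\nu$ in absolute value is $4L|\tilde p_\on(t)-\tilde p_\on(t-1)|$, and each unit of change costs at most $hAw_i$. It remains to bound $\nu(t)$ times the cost of changing the plan, when both plans are defined.

Let $\alpha_e$ and $\alpha'_e$ be the smaller and the larger of $\tilde p_e(t-1)$ and $\tilde p_e(t)$. The choices from $S$ at both times equal $e$ if $E_e/\alpha_e<E_f/\alpha'_f$ for all other $f\in S$. This has probability at least $\alpha_e/\sum_{f\in S}\alpha'_f$. So the choices differ with probability at most $\sum_{S}(\alpha'_e-\alpha_e)/\sum_S\alpha'_e$. Independently of these choices, the plan at time $t$ reaches $S$ with probability at most $16\sum_S\alpha'_e/p_\on(t)$. Hence both plans reach $S$ and differ there with probability at most $16\sum_S(\alpha'_e-\alpha_e)/p_\on(t)$.

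All changes below a topmost difference at $e\in S$ cost at most $2h\gamma_e$. Multiplying by $\E_t\nu(t)\le8Lp_\on(t)$ and summing over $S$ and $t$ proves the claim.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:core}]
Summing over all pairs $(i,A)$, define
\[
V=r-\frac1\Gamma\sum_{i,A}\nu^{i,A}y^{i,A},\qquad x_v=\lfloor V_v\rfloor .
\]
The entries of $V$ are multiples of $1/(L\Gamma)$. So rounding increases the norm and the movement by a factor of at most $L\Gamma$. Since $\rho$ is integral, $b_v(V)\ge0$ implies $b_v(x)\ge0$. It therefore suffices to prove the three bounds for $V$. Note that each node lies in the subtree of $i$ for at most $h^2$ pairs $(i,A)$.

\emph{Movement.} There are $2^{O(h)}$ indicators in total, each of weight at most $2^h\max_vw_v$. Combine Lemmas~\ref{lem:sample}, \ref{lem:lazy} and~\ref{lem:plan}(c) with~\eqref{eq:ref}, taking $\delta=2^{-Ch}$ for a large constant $C$.

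\emph{Norm.} We have $\|y^{i,A}\|_1\le hA$ and $A\,\E_t\nu^{i,A}\le8LAp_\on\le8L\,\E_ts_i$. Now use~\eqref{eq:ref}.

\emph{Negative balances.} We have
\[
b_v(V)=b_v(r)-\frac1\Gamma\sum_{i,A}\nu^{i,A}o^{i,A}_v+\frac1\Gamma\sum_c\sum_A\nu^{c,A}A,
\]
where $i$ ranges over $v$ and its ancestors, except the root. Let $\pi=\Prb_t(b_v(u)<0)$. We show that $\Prb_t(b_v(V)<0)\lesssim\pi$. This is trivial if $\pi>1/L$, so assume that $\pi\le1/L$.

Call a state at $v$ \emph{unsafe} if $o_v>3h\,b_v(r)^+$. By Lemma~\ref{lem:plan}(b), the unsafe states of one pair $(i,A)$ satisfy $\sum p_e\le\pi$. By Lemma~\ref{lem:sample} and~\eqref{eq:nu}, the probability that some pair has $\nu\ge1$ and an unsafe state at $v$ is at most $64Lh^2\pi$. Outside this event, the subtracted term is at most
\[
h^2\cdot113h\cdot3h\cdot b_v(r)^+/\Gamma\le b_v(r)^+ .
\]
Next, let $c$ be a child and $2A\le D_c$. The pair $(c,A)$ has $p_\on\ge\Prb_t(s_c\ge2A)\ge1/L$. Since $s_c$ is an integer in $[0,2^{h-1}]$, \eqref{eq:nu} gives
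\[
\sum_A\nu^{c,A}A\ge L\sum_{A:\,2A\le D_c}A\,\Prb_t(s_c\ge2A)\ge L\mu_c/4=5\Gamma\mu_c .
\]
Thus $b_v(V)\ge\min(b_v(r),0)+5\sum_c\mu_c$, which is nonnegative by Lemma~\ref{lem:need}.\qed
\end{proof}

\subsection{Tokens on a Tree}

From now on, $M\ge\max(k,4)$ is a power of two, and $\lesssim$ hides a factor $(\log M)^{O(1)}$. Let $\Lambda=\lceil40\ln M\rceil$, and let $J$ be the least integer with $\Lambda^J\ge M^{12}$. Put $G=2M^2\Lambda^J$ and $\tau=M(G+1)$. Let $\mathcal T$ be the complete $M$-ary tree of height $J$, with its leaves on level $0$. The edge above a node $v$ on level $j$ has weight $w_v=\Lambda^{j+1}$.

An input on $\mathcal T$ has at most $\tau$ steps, during which at most $M$ tokens arrive at leaves. A \emph{token algorithm} may create or delete $k$ tokens on any one node for free. It may move a token up an edge of weight $w$ at cost $w$, or down at cost $\kappa w$. It pays $1$ for each token present at the end of each step.

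We compare it with offline \emph{leaf schedules}, which pay the same waiting cost but keep all tokens on leaves. A leaf schedule may create $k$ tokens on a leaf for free. It may \emph{transfer} a token between leaves, paying $\kappa$ times the weight of the path. It may \emph{delete at $v$} any $k$ tokens in the subtree of $v$, paying the weights of their paths to $v$. Let $\opt$ be the minimum cost of a leaf schedule.

\begin{lemma}\label{lem:tree}
There is a randomized online token algorithm whose expected cost is $\lesssim\lambda(\opt+1)$ on every input.
\end{lemma}
\begin{proof}
We describe an algorithm by the net number $f_v$ of tokens moved into $v$ from its parent, modulo $k$. It keeps fewer than $k$ tokens on each node, and realizes each change of $f$ by the cheapest moves. There are finitely many such deterministic algorithms and finitely many inputs. By the minimax theorem, it suffices to prove the bound in expectation over an arbitrary known input distribution.

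Fix an optimal leaf schedule for each input. For the subtree of $v$ at the end of step $t$, let $C_v(t)$ count the arrivals so far and $Z_v(t)$ the tokens present. Let $I_v(t)$ be the net number of tokens transferred into the subtree, and $O_v(t)$ the number of its tokens deleted at proper ancestors of $v$. All congruences below are modulo $k$. We have $Z_v\equiv C_v+I_v-O_v$ and
\begin{equation}\label{eq:opt}
\sum_{v,t}Z_v(t)\le(J+1)\opt,\qquad\kappa\sum_vw_v\TV(I_v)\le\opt,\qquad\sum_vw_v\TV(O_v)\le\opt .
\end{equation}

\emph{Checkpoints.} Draw $\zeta$ uniformly from $\{1,\dots,\lambda\Lambda^J\}$. The \emph{checkpoints} of a non-root node $v$ are $0$ and the steps congruent to $\zeta$ modulo $\lambda w_v$. The root has only the checkpoint $0$. Let $t_v$ be the last checkpoint of $v$ up to step $t$. All children $c$ of $v$ have the same $t_c$, and $t_c\ge t_v$. Define
\[
f^0_v(t)=-C_v(t_v),\qquad u_v(t)=Z_v(t_v)+I_v(t)-I_v(t_v).
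\]
Thus $f^0$ empties each subtree at its checkpoints, and can be followed online. Let $\rho_v(t)$ be an integer of least absolute value congruent to the number of tokens that $f^0$ leaves on $v$.

Between consecutive checkpoints $t'<t$, the flow $f^0_v$ changes, modulo $k$, by
\[
Z_v(t')-Z_v(t)+\bigl(I_v(t)-I_v(t')\bigr)-\bigl(O_v(t)-O_v(t')\bigr).
\]
The last term can be realized by upward moves. Each step is a checkpoint with probability $1/(\lambda w_v)$, and $\kappa/\lambda\le\lambda$. Hence by~\eqref{eq:opt}, the expected moving cost of $f^0$ is $\lesssim\lambda\,\E\,\opt$. Also, $\TV(u_v)$ is at most $2\TV(I_v)$ plus twice the sum of $Z_v$ over the checkpoints, and each checkpoint serves as $t_v$ for at most $\lambda w_v$ steps. Using $\lambda\le2\kappa$, we get
\begin{equation}\label{eq:u}
\E\Bigl[\kappa\,\mov(u)+\sum_t\|u(t)\|_1\Bigr]\lesssim\lambda\,\E\,\opt .
\end{equation}

\emph{Balances.} We have $f^0_v+u_v\equiv I_v(t)-O_v(t_v)$. For an internal node, $I_v=\sum_cI_c$ and $O_v\equiv\sum_cO_c$. Hence $b_v(u)\equiv z_v$, where
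\[
z_v(t)=\begin{cases}Z_v(t)+O_v(t)-O_v(t_v)&\text{if $v$ is a leaf},\\O_v(t_c)-O_v(t_v)&\text{otherwise}.\end{cases}
\]
These numbers are nonnegative, and $\sum_{v,t}z_v(t)\le(1+\lambda)\opt$. The choice of $\rho_v$ gives $|\rho_v|\le z_v+|u_v|+\sum_c|u_c|$. If $b_v(u)<0$, then $z_v-b_v(u)\ge k$. Therefore
\begin{equation}\label{eq:rho}
\E\sum_t\bigl(\|\rho(t)\|_1+k\,\ngt(u(t))\bigr)\lesssim\lambda\,\E\,\opt .
\end{equation}

\emph{Applying Theorem~\ref{thm:core}.} After the input ends, set $\rho=u=0$. This at most doubles $\mov(u)$. Replace the edges from each internal node to its children by a binary tree of height $\log M$, all of whose edges have their common weight. On the new nodes, set $\rho=0$ and choose $u$ so that the balance is zero. This multiplies the norm and the movement of $u$ by at most $\log M$, and preserves $\ngt(u)$.

Let $\mathcal F_t$ be generated by $\zeta$ and the input up to step $t$. Since $\opt\le M\tau$, we have $|u_v|\le2M^2\tau$. So Theorem~\ref{thm:core} applies with some $h=O(\log^2M)$ such that $2^h\ge\kappa\Lambda^J$. Restrict the resulting flow $x$ to $\mathcal T$. The balance of a node of $\mathcal T$ is the sum of the balances of the nodes that replaced it, so $\ngt(x)$ does not increase.

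The algorithm uses $f=f^0+x$. Its moving cost exceeds that of $f^0$ by at most $\kappa\,\mov(x)$. It holds $b_v(x)\bmod k$ tokens on $v$, and hence at most $\|\rho\|_1+2\|x\|_1+k\,\ngt(x)$ tokens in total. The lemma follows from~\eqref{eq:u} and~\eqref{eq:rho}.\qed
\end{proof}

\subsection{From Tokens to Matchings}

A token algorithm can create tokens, whereas requests cannot be created. We now let the requests themselves move on $\mathcal T$, at the same prices as tokens.

\begin{lemma}\label{lem:real}
Given a token algorithm, one can move the requests online, matching $k$ of them whenever they are on one node, so that the following hold.
\begin{enumerate}
\item[(a)] The moving cost is at most $10(1+\ln M)$ times that of the tokens.
\item[(b)] After each step, the number of unmatched requests is at most $8J+9$ times the number of tokens.
\end{enumerate}
Requests visit only nodes whose subtrees have received a request.
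\end{lemma}
\begin{proof}
Let $Z_v$ now be the number of tokens of the given algorithm in the subtree of $v$. Let the \emph{excess} $e_v$ be the number of unmatched requests in this subtree minus $Z_v$. Call $v$ \emph{light} if $Z_v\le k/4$.

Let $\psi(z)=\kappa z(1+\ln(\ell/z))$ for $0\le z\le\ell$, and $\psi(z)=k$ for $z\ge\ell$. This function is concave and nondecreasing, and $\psi(z)\ge\min(\kappa z,k)$. Define $\Psi(e)=\min(e,\psi(k-e))$ for $0\le e\le k$, and extend it with period $k$. Then $\Psi(e)=e$ on $[0,k/2]$, and
\[
\Psi(e+1)\le\Psi(e)+1,\qquad\Psi(e-1)\le\Psi(e)+\kappa(1+\ln M).
\]
We use the potential $\Phi=\sum_vw_v\Psi(e_v)$, summed over the non-root nodes. Arrivals, matches, creations and deletions do not change it. A token move increases it by at most $1+\ln M$ times its cost.

Call a non-root node $v$ \emph{nearly full} if $0<e_v<k$ and $\Psi(e_v)<e_v/2$. Its \emph{deficit} $z=k-e_v$ then satisfies $\Psi(e_v)=\psi(z)$ and $z<\ell/2$. After each step, we match requests and apply the following two operations as long as possible.

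\emph{Pull.} Let $v$ be a light non-root node with $0<e_v<k$ that is not nearly full. Move $e_v$ requests from its subtree to its parent, taking at most $e_{v'}^+$ from the subtree of each descendant $v'$. This is possible because the excess of a node is at most the number of requests on it plus the positive excesses of its children.

The cost is at most $2e_vw_v$, and the term of $v$ in $\Phi$ drops by at least $e_vw_v/2$. The term of a descendant can increase only if its subtree has more than $k/2$ requests. The subtree of $v$ has $e_v+Z_v<5k/4$ requests. So there are at most two such descendants on each level, and there are none unless $e_v>k/4$. Their terms increase by at most $2kw_v/(\Lambda-1)\le e_vw_v/4$ in total. Hence $\Phi$ drops by at least $1/8$ of the cost.

\emph{Fill.} Let $v$ be nearly full with deficit $z$. Suppose that its parent holds at least $z$ requests, or that a sibling is nearly full with deficit $z'\ge z$. Move $z$ requests from the parent, or from the subtree of that sibling, to a node in the subtree of $v$ that holds a request.

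The cost is at most $4\kappa zw_v$. On the level of $v$, the potential drops by $\psi(z)w_v\ge\kappa zw_v$ in the first case. In the second case it drops by at least
\[
\bigl(\psi(z)+\psi(z')-\psi(z+z')\bigr)w_v\ge\kappa zw_v\ln2 .
\]
On lower levels it increases by at most $2z\kappa(1+\ln M)w_v/(\Lambda-1)\le\kappa zw_v/4$. Hence $\Phi$ drops by at least $1/10$ of the cost.

This proves (a), and shows that the procedure stops. When it does, every light non-root node with $0<e_v<k$ is nearly full, and no two siblings are nearly full.

We claim that every light node then has $e_v<k$. Otherwise take a lowest counterexample $v$. Its children are light, so at most one has positive excess, and that child is nearly full. If there is none, $v$ holds $k$ requests, which could be matched. If there is one, $v$ holds enough requests to fill it. Both are contradictions.

The excess of the root is a multiple of $k$. So it is at most zero if the root is light, and (b) follows. Otherwise, let $Z$ be the total number of tokens. There are at most $4(J+1)Z/k$ nodes that are not light. Each holds fewer than $k$ requests, and its light children have total excess less than $k$. So there are at most $Z+8(J+1)Z$ unmatched requests.\qed
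\end{proof}

\subsection{The Algorithm and Its Competitive Ratio}

The algorithm $\mathrm{Bal}(M,B)$ has parameters $M$ and $B>0$. We rescale distances and times by a common factor so that $B=M^4$.

\begin{enumerate}
\item For $j=0,\dots,J$, independently partition the items by Lemma~\ref{lem:part} with $R=\Lambda^j$. Take $M$ copies of $\mathcal T$. The index of an item's cluster for $j=J$ selects a copy. Its indices for $j=J-1,\dots,0$ select a path to a leaf.
\item At each integer time, pass the new requests to their leaves, and run one step of Lemmas~\ref{lem:tree} and~\ref{lem:real} on every copy. This simulation starts with the first item. After $G$ consecutive steps without a new item, it pauses until the next item.
\item Switch permanently to the fallback rule if (i) two items at distance at most $B$ get different copies, or (ii) a request is unmatched when a pause begins.
\end{enumerate}
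The \emph{fallback rule} uses a graph on the items seen so far. It joins items at distance at most $B$, and joins the members of each group matched before the switch to their center. Whenever a component contains $k$ unmatched requests, they are matched.

\begin{theorem}\label{thm:top}
Consider $k$-MPMD with the distance $d_\ell$. If at most $M$ items arrive by time $t$ and $\REL(t)\le B$, then the expected cost of $\mathrm{Bal}(M,B)$ up to time $t$ is at most
\[
\sqrt{k/\ell}\,(\log M)^{O(1)}\bigl(\REL(t)+B/M\bigr).
\]
In particular, its competitive ratio is $\sqrt{k/\ell}\,(\log M)^{O(1)}$ on instances with $m\le M$ and $B/M\le\OPT\le B$.
\end{theorem}
\begin{proof}
Fix an optimal relaxed schedule up to time $t$, normalized as in Section~\ref{sec:rel}. Since its cost is at most $B$, each of its moves has length at most $B$, and each deleted token is within distance $B$ of its center. Condition on the partition for $j=J$. This fixes the time at which (i) occurs, if it does. Until then, each operation of the schedule stays in one copy. Let $C$ be the cost of the algorithm up to the switch or time $t$, whichever is earlier.

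\emph{Leaf schedules.} By Lemma~\ref{lem:part}, a set of items of diameter $\delta$ in one copy meets several nodes of level $j<J$ with probability at most $6\delta\ln M/\Lambda^j$. So the path from one of its leaves to their lowest common ancestor has expected weight $\lesssim\delta$.

We replace each move of the relaxed schedule by a transfer. For a deletion of $F$, let $c$ and $R$ be as in Lemma~\ref{lem:dist}. Fewer than $\ell$ tokens are farther than $R$ from $c$, and we transfer them to $c$. The $k$ tokens then have diameter at most $2R$, and we delete them at their lowest common ancestor. The expected cost is $\lesssim d_\ell(F)+kR\le2d_\ell(F)$.

The schedule holds at most $M^2$ tokens and acts at no more than $M$ times. So rounding these times up adds at most $M^3$ to its waiting cost. Pauses only remove waiting cost, and they keep the number of steps at most $\tau$. Thus the expected sum of $\opt$ over the copies is $\lesssim\REL(t)+M^3$.

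\emph{Cost before the switch.} The items below a node of level $j$ have diameter at most $2\Lambda^j$. Consider a group matched on a node of level $j$, and an item $o$ below this node. A member whose highest visited level is $j'$ is within distance $2\Lambda^{j'}$ of $o$. If $j'>j$, this member paid at least $\kappa\Lambda^{j'}$ for moving down. If $j\ge1$, every member paid at least $\Lambda^j$ for moving up. By Lemma~\ref{lem:dist}(b), the distance of the group is at most $4k$ plus four times the moving cost of its members. Waiting for the next integer time costs at most $M$ in total. Hence, by Lemmas~\ref{lem:tree} and~\ref{lem:real}, the conditional expectation of $C$ is $\lesssim\lambda(\REL(t)+M^3)$.

\emph{Cost after the switch.} In each component of the graph, the number of unmatched requests is the number of arrived requests modulo $k$. The relaxed schedule holds at least as many tokens there. So the waiting cost is at most $\REL(t)$. The distance cost is at most $M$ times the largest diameter of a component.

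All edges have length at most $2\Lambda^J$, so the distance cost is at most $G$. In case (ii) this is at most $C$, because a request has waited for $G$ steps. By Lemma~\ref{lem:dist}(a), the distance cost is also at most $M(MB+C)$. Case (i) has probability at most $M^2\cdot3B\ln M/\Lambda^J\le M^{-4}$, and depends only on the partition on which we conditioned. So its contribution to the expected cost is $\lesssim\lambda(\REL(t)+M^3)$ as well.

Since $M^3=B/M$, the first claim follows. The second follows by letting $t\to\infty$.\qed
\end{proof}

For the sum of distances, a match can be undone at its own cost. This lets us dispense with the parameters.

\begin{theorem}\label{thm:sum}
For every $k\ge2$, there is a randomized algorithm for $k$-MPMD with the distance $\dsum$ whose competitive ratio is $(\log m)^{O(1)}$. The constants are absolute, and the algorithm has no advance knowledge of the metric space, of $m$, or of $\OPT$.
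\end{theorem}
\begin{proof}
By Lemma~\ref{lem:dist}(c), we may use $d_k$, for which $\kappa=1$. Choose a constant $\eta$ such that the bound in Theorem~\ref{thm:top} is at most $(\log M)^\eta B$. Logarithms are binary.

In phase $0$, we match $k$ requests whenever they share a location. The phase ends at the first time $t_0$ at which $\REL(t_0)$ is at least the smallest positive distance between the locations seen. Before $t_0$, an optimal relaxed schedule uses only free operations, so our cost equals $\REL$. If the phase never ends, we are optimal. Otherwise its cost is $\beta_0:=\REL(t_0)>0$. Let $M_0$ be the least power of two that is at least $\max(k,4)$.

At the start of phase $j\ge1$, let $m'$ be the number of requests so far, and let $C_{j-1}$ be our cost so far. Put $M_j=M_{j-1}$ if $m'\le M_{j-1}$, and $M_j=2^{\lceil\log m'\rceil^2}$ otherwise. Put
\[
R_j=(\log M_j)^\eta,\qquad\beta_j=4R_j\beta_{j-1}.
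\]
We start $\mathrm{Bal}(M_j,C_{j-1}+\beta_j)$ with fresh randomness. It receives the unmatched requests as new requests, the matched ones as announcements, and then all further requests. The phase ends when $\REL$ of the original instance reaches $\beta_j$, or when the number of requests exceeds $M_j$. In the latter case, the requests arriving at that moment go to the next phase. The phases do not depend on the random choices.

The input of phase $j$ has a relaxed schedule of cost at most $C_{j-1}+\beta_j$. For each group matched earlier, create $k$ tokens on its center and move them to the locations of its members. Then perform all past operations of an optimal relaxed schedule for the original instance up to the end of the phase, and follow that schedule from then on. Theorem~\ref{thm:top} therefore gives
\[
\E C_j\le\E C_{j-1}+R_j(\E C_{j-1}+\beta_j).
\]
By induction, $\E C_{j-1}\le\beta_j$ and $\E C_j\le4R_j\beta_j$.

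There is a last phase $N$, because $\REL\le\OPT$. Let $i<N$ be the last phase that ended with $\REL=\beta_i$; phase $0$ is such a phase. Then $\beta_i\le\OPT$, and $\log M_j\ge(\log M_{j-1})^2$ for $i+2\le j\le N$. Hence
\[
\beta_N=\beta_i\prod_{j=i+1}^N4R_j\le(\log M_N)^{2(\eta+2)}\,\OPT .
\]
Since $\log M_N=O(\log^2m)$, the theorem follows.\qed
\end{proof}

\section{Lower Bounds}\label{sec:low}

We first show that Theorem~\ref{thm:sum} needs randomization. The construction adapts the classical adversary for online metric matching~\cite{KP}.

\begin{theorem}\label{thm:det}
For the distance $\dsum$, every deterministic algorithm has competitive ratio at least $\lfloor\sqrt k\rfloor/4$, even on instances with at most $k^{3/2}$ requests.
\end{theorem}
\begin{proof}
Let $n=\lfloor\sqrt k\rfloor$, and take points $0,1,\dots,n$ at mutual distance $1/(k-1)$. A group that is not on a single point costs at least $1$. A \emph{batch} consists of $k-1$ requests on one point.

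At time $0$, put a batch on point $0$ and a single request on each other point. At each time $j/k$ with $1\le j\le n-1$, put a batch on a point that has not received one. If possible, choose a point whose single request is already matched. Otherwise, call the step \emph{idle}. There are $nk$ requests in total.

Just before an idle step $j$, all matched requests are on the $j$ points that have received a batch. These points have $jk-1$ requests, so at least $k-1$ of them have waited since time $(j-1)/k$. This costs at least $1/2$. A group on a single point is possible only on a point chosen in an idle step. So if there are $N$ idle steps, the algorithm pays at least $N/2+(n-N)\ge n/2$.

Offline, match the first batch with the single request whose point never gets a batch. Match each other batch with the single request on its point. The cost is at most $1+n^2/k\le2$.\qed
\end{proof}

Finally, the factor $\sqrt{k/\ell}$ in Theorem~\ref{thm:top} is necessary.

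\begin{theorem}\label{thm:rand}
For the distance $d_\ell$, every randomized algorithm has competitive ratio at least $\frac13\sqrt{k/\ell}$. This holds even if it is given $M=k^2\ge m$ and a number $B$ with $B/M\le\OPT\le B$.
\end{theorem}
\begin{proof}
Take $k$ points at mutual distance $1$, and put one request on each at time $0$. In the first instance nothing else arrives, and $\OPT\le k$. In the second, each point receives $k-1$ more requests at time $\sqrt\kappa$, and $\OPT\le k\sqrt\kappa$. In both cases $\OPT\ge1$, so $B=k\sqrt\kappa$ is a valid estimate.

Let $p$ be the probability that the algorithm matches the first $k$ requests before time $\sqrt\kappa$. On the first instance, its expected cost is at least $(1-p)k\sqrt\kappa$. On the second, with probability $p$ it must form $k-1$ further groups, none of them on a single point. Each costs at least $\kappa$. Hence the ratio is at least $\max(1-p,p/2)\sqrt\kappa\ge\sqrt\kappa/3$.\qed
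\end{proof}

\end{document}
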